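# Sharp pointwise decay estimates for linear difference equations under a Lyapunov–Krasovskii condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous-time difference equations in $\mathbb R^n$ with constant matrices and constant delays, Damak, Di Loreto, Lombardi and Andrieu gave a matrix inequality that ensures decay at a rate $\mu$ in $L_2$, and pointwise decay at every rate smaller than $\mu$. We prove that the same inequality, with only its first weight required to be positive definite, gives a pointwise bound of order $(1+t)^{(\min(n,d)-1)/2}\mathrm e^{-\mu t}$. Here $d$ is the dimension of the rational span of the delays. The exponent is attained for every $n$ and every set of delays. If all the weights must be positive definite, it is still attained when $d>n$. The bound with exponent $(n-1)/2$ is uniform under constant uncertainties in the matrices and delays, provided that the inequality holds with common weights and the delays stay in a compact subset of $]0,\infty[$.

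## 1. Introduction

This note deals with the decay of the solutions of

$$x(t)=\sum_{k=1}^N A_k\,x(t-r_k),\qquad t\ge0, \tag{1}$$

where $x(t)\in\mathbb R^n$, the $A_k$ are constant real matrices, and $0<r_1<\dots<r_N$ are constant delays. Such equations describe transport on networks and the difference part of neutral systems.

The spectral theory of (1) is classical [2, 3]. Quadratic Lyapunov–Krasovskii functionals for (1) were studied by Carvalho [4]. Damak, Di Loreto, Lombardi and Andrieu [1] inserted an exponential weight in these functionals. Their main result is a matrix inequality that certifies a decay rate $\mu$ in $L_2$. For the pointwise norm they obtain every rate $\mu-\epsilon$, with a constant that comes from an inversion theorem in a Banach algebra and is not estimated.

Exponential estimates for equations with additional distributed delays appear in [5, 6]. Exact tests of stability in the delays, based on sequences of matrix inequalities, are given in [7] and, for two delays, in [8]. Representation formulas are used in [9, 10] to show that exponential stability does not depend on the $L_p$ norm. To our knowledge, none of these works determines the pointwise behaviour at the certified rate $\mu$ itself.

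We answer this question. Let $d$ be the dimension over $\mathbb Q$ of the span of the delays, and let $\nu=\min(n,d)$. Under the matrix inequality of [1], with a weaker positivity assumption on the weights, we prove

$$\|x(t,\varphi)\|\le C\,(1+t)^{(\nu-1)/2}\,\mathrm e^{-\mu t}\,\|\varphi\|_c . \tag{2}$$

Under this assumption, the exponent is optimal for every $n$ and every set of delays. Under the original assumption of [1], it is optimal when $d>n$.

The exponent $(d-1)/2$ has a classical analogue. An $\ell^2$-stable difference scheme in $s$ space variables can grow in the maximum norm like the power $s/2$ of the number of steps [11, 12]; see [13] for recent work on vectorial schemes. Our treatment of this exponent adapts the counting and stationary phase arguments of that theory, and a count of the sums of delays also underlies [9, 10]. The main new step is the exponent $(n-1)/2$, which does not depend on the number of delays. For instance, a planar system satisfying the inequality loses at most a factor $\sqrt t$, however many independent delays it has.

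Section 2 gives a representation of the solutions, and Section 3 recalls the result of [1]. Estimate (2) is established in Section 4, with its longest step deferred to the Appendix. Section 5 proves optimality, and Section 6 treats robustness.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_k$ for the canonical basis vectors. The solution of (1) with bounded initial function $\varphi$ on $[-r_N,0[$ is $x(t,\varphi)$. We set $\|\varphi\|_c=\sup_\theta\|\varphi(\theta)\|$ and $x_t(\varphi)(\theta)=x(t+\theta,\varphi)$ for $\theta\in[-r_N,0[$. For $\beta\in\mathbb N^N$, with $0\in\mathbb N$, we write $|\beta|=\sum\beta_k$ and $r\cdot\beta=\sum r_k\beta_k$. The letters $C$ and $c$ denote positive constants independent of $t$ and $\varphi$, which may change from line to line.

## 2. Solutions of difference equations

### 2.1. A representation formula

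The results of this section will be applied to a rescaled form of (1), which we write

$$y(t)=\sum_{k=1}^N B_k\,y(t-r_k), \tag{3}$$

with real matrices $B_k$ and initial function $y_0$. Define the matrices $G_\beta$ by

$$\Big(I-\sum_k z_kB_k\Big)^{-1}=\sum_{\beta\in\mathbb N^N}G_\beta z^\beta .$$

Thus $G_0=I$, and $G_\beta=\sum_{k:\beta_k\ge1}G_{\beta-e_k}B_k$ for $\beta\ne0$. The *defect* of a map $Y:\mathbb N^N\to\mathbb C^n$ is

$$\mathcal DY(\beta)=Y(\beta)-\sum_kB_kY(\beta+e_k).$$

**Lemma 1.** *For every $Y$ and every $t\ge0$,*

$$Y(0)=\sum_{r\cdot\beta\le t}G_\beta\,\mathcal DY(\beta)+\sum_{(\beta,k):\ r\cdot\beta\le t<r\cdot\beta+r_k}G_\beta B_k\,Y(\beta+e_k). \tag{4}$$

*Proof.* Expand the first sum. The coefficient of $Y(0)$ is $I$. By the recursion, that of $Y(\gamma)$ vanishes when $0<r\cdot\gamma\le t$. The remaining terms cancel the second sum. $\square$

The choice $Y(\beta)=y(t-r\cdot\beta)$, for $r\cdot\beta\le t+r_N$, gives a formula of the type used in [9, 10]:

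$$y(t)=\sum_{(\beta,k):\ r\cdot\beta\le t<r\cdot\beta+r_k}G_\beta B_k\,y_0(t-r\cdot\beta-r_k). \tag{5}$$

### 2.2. Pointwise gain

**Definition 1.** The gain $\Gamma_A(t)$ of (1) is the supremum of $\|x(t,\varphi)\|$ over continuous $\varphi$ with $\|\varphi\|_c\le1$. The gain of (3) is denoted by $\Gamma_B(t)$.

**Lemma 2.** *Suppose that $B_k=0$ for $k\notin\mathcal K$, and that the delays $r_k$, $k\in\mathcal K$, are rationally independent. Then, for every $Y:\mathbb N^{\mathcal K}\to\mathbb C^n$ and $t\ge0$,*

$$\|Y(0)\|\le2\,\Gamma_B(t)\max_{t<r\cdot\beta\le t+r_N}\|Y(\beta)\|+\sum_{r\cdot\beta\le t}\|G_\beta\|\,\|\mathcal DY(\beta)\|, \tag{6}$$

*where $\beta$ ranges over $\mathbb N^{\mathcal K}$.*

*Proof.* Only multi-indices supported in $\mathcal K$ contribute to (4). The finitely many points $t-r\cdot\beta$ lying in $[-r_N,0[$ are distinct. Interpolate the values $Y(\beta)$ at these points by a continuous piecewise affine function, constant beyond the extreme points. By (5), the second sum in (4) is the value at $t$ of the corresponding complex solution. It remains to bound its real and imaginary parts separately. $\square$

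## 3. The Lyapunov–Krasovskii condition

### 3.1. The known estimate

For real symmetric matrices $P_1,\dots,P_N$, and $P_{N+1}=0$, put

$$M_\mu=\operatorname{diag}_k\big(\mathrm e^{-2\mu r_k}(P_k-P_{k+1})\big)-[A_1\ \cdots\ A_N]^TP_1[A_1\ \cdots\ A_N].$$

We consider two conditions.

* **(L)**: $\mu>0$, $P_1>0$ and $M_\mu\ge0$.
* **(L⁺)**: (L) holds and $P_k>0$ for $k=1,\dots,N$.

**Theorem 1** ([1, Theorem 6 and Corollary 2]). *Under* (L⁺), *we have $\|x_t(\varphi)\|_{L_2}\le C\mathrm e^{-\mu t}\|\varphi\|_c$ for bounded continuous $\varphi$. Moreover, for each $\epsilon\in\,]0,\mu[$ there is $\kappa$ such that*

$$\|x(t,\varphi)\|\le\kappa\,\mathrm e^{-(\mu-\epsilon)t}\|\varphi\|_c,\qquad t\ge0. \tag{7}$$

The proofs below do not use this theorem.

### 3.2. Normalized form

Assume (L). Set $\kappa_P=\sqrt{\lambda_{\max}(P_1)/\lambda_{\min}(P_1)}$ and

$$y(t)=\mathrm e^{\mu t}P_1^{1/2}x(t),\qquad B_k=\mathrm e^{\mu r_k}P_1^{1/2}A_kP_1^{-1/2},\qquad X_k=P_1^{-1/2}(P_k-P_{k+1})P_1^{-1/2}.$$

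Then $y$ solves (3). A bound $\|y(t)\|\le b(t)\|y_0\|_c$ implies $\|x(t,\varphi)\|\le\kappa_P\,b(t)\,\mathrm e^{-\mu t}\|\varphi\|_c$.

Testing $M_\mu$ on the vector with blocks $\mathrm e^{\mu r_k}P_1^{-1/2}u_k$ gives

$$\Big\|\sum_kB_ku_k\Big\|^2\le\sum_ku_k^*X_ku_k\quad\text{for all }u_1,\dots,u_N\in\mathbb C^n,\qquad\sum_kX_k=I. \tag{8}$$

In particular, $X_k\ge0$ and $\|\sum z_kB_k\|\le\max|z_k|$. Since $G_\beta$ is a Fourier coefficient of $(\sum z_kB_k)^{|\beta|}$ on the unit torus, we have

$$\|B_k\|\le1,\qquad\|G_\beta\|\le1. \tag{9}$$

Conversely, let real matrices $B_k$ and real symmetric matrices $X_k$ satisfy (8), and let $\mu>0$. Then $A_k=\mathrm e^{-\mu r_k}B_k$ and $P_k=X_k+\dots+X_N$ satisfy (L). They satisfy (L⁺) if $X_N>0$. For this system,

$$\Gamma_A(t)\ge \mathrm e^{-\mu(t+r_N)}\,\Gamma_B(t). \tag{10}$$

## 4. Exponential estimates

### 4.1. Estimate in terms of the delays

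Let $\mathcal S=\{r\cdot\beta:\beta\in\mathbb N^N\}$, and let $\mathcal N(t)$ be the number of points of $\mathcal S$ in $]t,t+r_N]$.

**Theorem 2.** *Under* (L), *for every bounded $\varphi$ and every $t\ge0$,*

$$\|x(t,\varphi)\|\le\kappa_P\sqrt{\mathcal N(t)}\;\mathrm e^{-\mu t}\|\varphi\|_c .$$

*Moreover, $\mathcal N(t)\le C(1+t)^{d-1}$, where $C$ depends only on the delays.*

*Proof.* Fix $t$. By (5), $y(t)$ depends only on the values of $y_0$ on the set $F=(t-\mathcal S)\cap[-r_N,0[$, which has $\mathcal N(t)$ elements. We may therefore replace $y_0$ by zero outside $F$. The solution then vanishes outside the locally finite set $F+\mathcal S$. By (8),

$$\|y(s)\|^2\le\sum_ky(s-r_k)^TX_k\,y(s-r_k),\qquad s\ge0. \tag{11}$$

Summing over $s\in[0,t]$, and using $X_k\ge0$ and $\sum X_k=I$, we get

$$\sum_{0\le s\le t}\|y(s)\|^2\le\sum_{-r_N\le s<t}\|y(s)\|^2 .$$

After cancellation, $\|y(t)\|^2\le\sum_{s\in F}\|y_0(s)\|^2$. This proves the first claim.

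The additive group generated by the delays has a $\mathbb Z$-basis $\ell_1,\dots,\ell_d$. If $r\cdot\beta\le t+r_N$, then $|\beta|\le(t+r_N)/r_1$, so the coordinates of $r\cdot\beta$ in this basis are $O(1+t)$. Once the first $d-1$ coordinates are fixed, at most $1+r_N/|\ell_d|$ values of the last one give a point of $]t,t+r_N]$. $\square$

For a single delay, $\mathcal N(t)=1$, and we recover the estimate of [1, Theorem 4] with the same constant.

### 4.2. Estimate in terms of the state dimension

Theorem 2 deteriorates as independent delays are added. The next lemma shows that the exponent stops growing once $d$ reaches $n$. For $z\in\mathbb C^L$, let $D_z=\operatorname{diag}(z_1,\dots,z_L)$.

**Lemma 3.** *Let $V,W\in\mathbb R^{L\times n}$ satisfy $V^TV=I$ and $\|W\|\le1$, and let $h\in[1,H]^L$. Write*

$$(I-V^TD_zW)^{-1}=\sum_{\alpha\in\mathbb N^L}R_\alpha z^\alpha.$$

*There is a constant $C$, depending only on $n$, $L$ and $H$, such that*

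$$\sum_{t-H\le h\cdot\alpha\le t}\|R_\alpha\|\le C(1+t)^{(n-1)/2},\qquad t\ge0 .$$

The proof is given in the Appendix. We can now state the main result.

**Theorem 3.** *Assume* (L), *and let $H\ge r_N/r_1$. There is a constant $C$, depending only on $n$, $N$ and $H$, such that*

$$\|x(t,\varphi)\|\le C\,\kappa_P\,(1+t/r_1)^{(n-1)/2}\,\mathrm e^{-\mu t}\|\varphi\|_c \tag{12}$$

*for every bounded $\varphi$ and every $t\ge0$. Consequently, with $\nu=\min(n,d)$ and a constant $C'$ depending only on $n$ and the delays,*

$$\|x(t,\varphi)\|\le C'\,\kappa_P\,(1+t)^{(\nu-1)/2}\,\mathrm e^{-\mu t}\|\varphi\|_c . \tag{13}$$

*Proof.* Take $r_1$ as the unit of time. By (8), the map

$$(X_1^{1/2}u_1,\dots,X_N^{1/2}u_N)\longmapsto\sum_kB_ku_k$$

is a well-defined contraction from a subspace of $\mathbb R^{nN}$ to $\mathbb R^n$. Extend it by zero on the orthogonal complement, and call its matrix $W^T$. Let $V$ be the block column formed by the matrices $X_k^{1/2}$. Then $V^TV=I$, $\|W\|\le1$, and

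$$\sum_kz_kB_k^T=V^T\operatorname{diag}(z_1I_n,\dots,z_NI_n)\,W .$$

Let $L=nN$, and let $h$ list each delay $n$ times. Then $G_\beta^T$ is the sum of the $R_\alpha$ over those $\alpha$ whose $N$ block sums are $\beta_1,\dots,\beta_N$. For such $\alpha$, $h\cdot\alpha=r\cdot\beta$. Hence (5), (9) and Lemma 3 give

$$\|y(t)\|\le N\|y_0\|_c\sum_{t-r_N<r\cdot\beta\le t}\|G_\beta\|\le C(1+t)^{(n-1)/2}\|y_0\|_c .$$

This proves (12). Together with Theorem 2, it gives (13). $\square$

The $L_2$ decay in Theorem 1 and the estimate (13) are the two endpoints of the following result.

**Corollary 1.** *Under* (L), *for $2\le p\le\infty$ there is a constant $C$, depending on $p$, the system, $\mu$ and $P_1$, such that*

$$\|x_t(\varphi)\|_{L_p}\le C(1+t)^{(\nu-1)(1/2-1/p)}\,\mathrm e^{-\mu t}\|\varphi\|_{L_p},\qquad t\ge0.$$

*Proof.* Integrating (11) over $[0,t]$ gives $\int_0^t\|y\|^2\le\int_{-r_N}^{t-r_1}\|y\|^2$. Thus $\int_{t-r_1}^t\|y\|^2\le\|y_0\|_{L_2}^2$ for all $t\ge0$, which settles $p=2$. By (5), changing $y_0$ on a null set changes $y$ only on a null set, so (13) settles $p=\infty$. The Riesz–Thorin theorem gives the other values of $p$. $\square$

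**Example 1.** Let $N\ge2$, let $K$ be an orthogonal $2\times2$ matrix, and let $w_k=(\cos\frac{k\pi}N,\sin\frac{k\pi}N)^T$. Consider

$$x(t)=\frac2N\sum_{k=1}^N\mathrm e^{-\mu r_k}Kw_kw_k^T\,x(t-r_k).$$

Condition (8) holds with $X_k=\frac2Nw_kw_k^T$ and $B_k=KX_k$. For rationally independent delays, Theorem 2 gives a factor of order $t^{(N-1)/2}$. Theorem 3 reduces it to $t^{1/2}$.

## 5. Optimality of the exponent

### 5.1. A family of lossless recursions

Let $q\ge2$ and $E_k=e_ke_k^T\in\mathbb R^{q\times q}$. Put

$$w_1=\dots=w_{q-1}=\frac2{3(q-1)},\qquad w_q=\frac13,\qquad u=(\sqrt{w_k})_{k},\qquad K=I-2uu^T.$$

The matrix $K$ is orthogonal, so the pairs $(KE_k,E_k)$ satisfy (8) with equality. For $\theta\in\,]0,2\pi[^q$, define

$$F(\theta)=\sum_kw_k\cot(\theta_k/2),\qquad v_k(\theta)=\frac{\sqrt{w_k}}{\mathrm e^{\mathrm i\theta_k}-1}.$$

Then $\operatorname{diag}(\mathrm e^{\mathrm i\theta_k})v=v+u$ and $u^Tv=-\frac12-\frac{\mathrm i}2F$. On the hypersurface $\Sigma=\{F=0\}$, it follows that

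$$\sum_k\mathrm e^{\mathrm i\theta_k}KE_k\,v(\theta)=v(\theta),\qquad u^Tv(\theta)=-\tfrac12 . \tag{14}$$

Let $\tau_k=\cot(\theta_k/2)$. The point $\theta^0$ given by $\tau_1=\dots=\tau_{q-1}=1$ and $\tau_q=-2$ lies on $\Sigma$. We have $\partial F/\partial\theta_k=-w_k(1+\tau_k^2)/2$, and the Hessian $F''$ is diagonal with entries $w_k\tau_k(1+\tau_k^2)/2$. At $\theta^0$ the Hessian is invertible and

$$\nabla F^T(F'')^{-1}\nabla F=\sum_kw_k\frac{1+\tau_k^2}{2\tau_k}=\frac14\ne0 .$$

Therefore $F''$ is nondegenerate on the tangent hyperplane. This means that $\Sigma$ has nonzero Gaussian curvature at $\theta^0$.

Parametrize a neighbourhood of $\theta^0$ on which the curvature does not vanish by $\theta(\xi)$, with $\xi\in\mathbb R^{q-1}$, $\|\xi\|<2$ and $\theta(0)=\theta^0$. We use the following classical fact [14, Ch. VIII, §3, Theorem 1]: a smooth compactly supported density on a hypersurface of $\mathbb R^q$ with nonzero Gaussian curvature has a Fourier transform that is $O(\|\beta\|^{-(q-1)/2})$.

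Apply the uniform boundedness principle in the Fréchet space of smooth functions $\psi$ supported in $\|\xi\|\le1$. It gives a constant $C$ and an integer $\ell$ such that

$$\Big|\int \mathrm e^{\mathrm i\beta\cdot\theta(\xi)}\psi(\xi)\,\mathrm d\xi\Big|\le C\|\psi\|_{C^\ell}\,(1+|\beta|)^{-(q-1)/2},\qquad\beta\in\mathbb N^q. \tag{15}$$

Fix a smooth $\chi\ge0$ supported in the unit ball, with integral $1$, and set

$$Z(\beta)=\int \mathrm e^{\mathrm i\beta\cdot\theta(\xi)}\,v(\theta(\xi))\,\chi(\xi)\,\mathrm d\xi .$$

By (14) and (15),

$$Z(\beta)=\sum_kKE_kZ(\beta+e_k),\qquad\|Z(0)\|\ge\tfrac12,\qquad\|Z(\beta)\|\le C(1+|\beta|)^{-(q-1)/2}. \tag{16}$$

For $q=1$, we take $K=E_1=1$ and $Z=1$, and (16) still holds.

### 5.2. Lower bounds

**Theorem 4.** *Fix the delays and $\mu>0$. In each case below, there is a real system (1) whose gain satisfies*

$$\Gamma_A(t)\ge c\,t^{a}\,\mathrm e^{-\mu t}\quad\text{for all sufficiently large }t.$$

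1. *For every $n$: a system of dimension $n$ satisfying* (L), *with $a=(\min(n,d)-1)/2$.*
2. *For $d\ge2$ and every $n$: a system of dimension $n$ satisfying* (L⁺), *with $a=(\min(n,d-1)-1)/2$.*
3. *For $d\ge2$ and every $\eta>0$: a system satisfying* (L⁺), *of a dimension depending on $d$ and $\eta$, with $a=(d-1)/2-\eta$.*

*Proof.* By (10), it suffices to construct $B_k,X_k$ satisfying (8) with $\Gamma_B(t)\ge ct^a$, and with $X_N>0$ in cases 2 and 3. Delays that are not selected below receive $B_k=X_k=0$. The dimension can always be increased, by extending $X_N$ with an identity block and all the other matrices with zero blocks.

*Case 1.* Let $q=\min(n,d)$. Select $q$ rationally independent delays, and attach to them the pairs $(KE_k,E_k)$. Apply Lemma 2 to $Y=Z$. The defect vanishes, and $r\cdot\beta>t$ implies $|\beta|>t/r_N$. So (16) gives

$$\tfrac12\le C\,\Gamma_B(t)\,(1+t)^{-(q-1)/2}.$$

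*Case 2.* Let $q=\min(n,d-1)$. Select $q$ delays which, together with $r_N$, are rationally independent. Attach to them the pairs $(\frac12KE_k,\frac12E_k)$, and set $B_N=X_N=\frac12I$. Condition (8) follows from the convexity of $\|\cdot\|^2$.

Write the multi-indices as $(\beta,l)\in\mathbb N^q\times\mathbb N$, where $l$ corresponds to $r_N$. Define

$$Y(\beta,l)=\begin{cases}Z(\beta)&\text{if }l\le2|\beta|+t/(2r_N),\\0&\text{otherwise.}\end{cases}$$

If $Y(\beta,l)\ne0$ and $r\cdot(\beta,l)>t$, then $|\beta|>t/(6r_N)$. Hence the maximum in (6) is $O(t^{-(q-1)/2})$.

The defect is bounded uniformly in $t$, and it vanishes unless $l>2|\beta|+t/(2r_N)-1$. In that range, since $B_N$ is scalar and $\sum z_kKE_k$ is unitary on the unit torus,

$$\|G_{(\beta,l)}\|\le\binom{|\beta|+l}{l}2^{-|\beta|-l}\le2^{|\beta|}(2/3)^l\le(2/3)^{t/(2r_N)-1}.$$

Here we used $\binom{b+l}{l}(1/4)^b(3/4)^l\le1$. The sum in (6) has $O(t^{q+1})$ terms, so it tends to zero. The lower bound follows.

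*Case 3.* Let $q=d$. Select $q$ rationally independent delays including $r_N$, and label them $1,\dots,q$, with $r_N$ last. Fix an integer $p>q(q+\ell)/\eta$, where $\ell$ comes from (15). Let $\omega(\xi)\in\mathbb R^{n_0}$ be the column of all monomials in $\xi$ of degree less than $p$, ordered by degree.

Taylor's formula gives matrices $U_k$ such that

$$v_k(\theta(\xi))\,\omega(\xi)=U_k\,\omega(\xi)+O(\|\xi\|^p). \tag{17}$$

Each $U_k$ is triangular with diagonal entries $v_k(\theta^0)\ne0$, and is therefore invertible. Let $U$ be the block column of the $U_k$, and let $Q=U(U^*U)^{-1/2}$. Then $Q$ is an isometry with the same range as $U$. Attach to the selected delays the pairs

$$\big(Q^*(KE_k\otimes I)Q,\ \ Q^*(E_k\otimes I)Q\big).$$

They satisfy (8), and their second members are positive definite. Identifying $\mathbb C^{n_0}$ with $\mathbb R^{2n_0}$ gives a real system with the same properties.

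For $t\ge1$, put $\varrho=t^{-\eta/(q+\ell)}$ and

$$\widetilde Y(\beta)=\int \mathrm e^{\mathrm i\beta\cdot\theta(\xi)}\;v(\theta(\xi))\otimes\omega(\xi)\;\varrho^{1-q}\chi(\xi/\varrho)\,\mathrm d\xi .$$

By (14), $\widetilde Y(\beta)=\sum_k(KE_k\otimes I)\widetilde Y(\beta+e_k)$ and $\|\widetilde Y(0)\|\ge\frac12$. By (15) and (17), uniformly in $\beta$,

$$\|\widetilde Y(\beta)\|\le C\,t^{\eta}(1+|\beta|)^{-(q-1)/2},\qquad\|(I-QQ^*)\widetilde Y(\beta)\|\le C\varrho^p .$$

The map $Y=Q^*\widetilde Y$ therefore satisfies $\|Y(0)\|\ge\frac12-C\varrho^p$ and

$$\mathcal DY(\beta)=Q^*\sum_k(KE_k\otimes I)(I-QQ^*)\widetilde Y(\beta+e_k)=O(\varrho^p).$$

By (9), the sum in (6) is $O(t^q\varrho^p)$, which tends to zero by the choice of $p$. Hence $\frac14\le C\,\Gamma_B(t)\,t^{\eta-(q-1)/2}$ for large $t$. $\square$

Thus the exponent in (13) is always optimal under (L), and it is optimal under (L⁺) when $d>n$. For (L⁺) with fixed $n$ and $2\le d\le n$, our results place the best exponent between $(d-2)/2$ and $(d-1)/2$. We do not determine it in that case.

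**Corollary 2.** *Under* (L), *estimate (7) holds with $\kappa=O(\epsilon^{-(\nu-1)/2})$ as $\epsilon\to0$, and this order cannot be improved in that class. For given delays, (7) holds with $\epsilon=0$ for every system, of any dimension, satisfying* (L⁺) *if and only if $d=1$.*

*Proof.* For the upper bound, maximize $(1+t)^{(\nu-1)/2}\mathrm e^{-\epsilon t}$ over $t\ge0$. For its optimality, take $t=1/\epsilon$ in case 1 of Theorem 4. The last assertion follows from Theorem 2 if $d=1$, and from case 3 with $\eta=\frac14$ if $d\ge2$. $\square$

**Example 2.** Let $n=2$, $r=(1,\sqrt2,\sqrt3)$ and

$$A_1=\frac{\mathrm e^{-\mu}}6\begin{pmatrix}-1&0\\-2\sqrt2&0\end{pmatrix},\qquad A_2=\frac{\mathrm e^{-\mu\sqrt2}}6\begin{pmatrix}0&-2\sqrt2\\0&1\end{pmatrix},\qquad A_3=\frac{\mathrm e^{-\mu\sqrt3}}2I .$$

This is the system of case 2. It satisfies (L⁺) with $P_1=I$, $P_2=\operatorname{diag}(\frac12,1)$ and $P_3=\frac12I$. By Theorems 3 and 4, its gain lies between two positive multiples of $\sqrt t\,\mathrm e^{-\mu t}$ for all large $t$.

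## 6. Robustness under uncertain parameters and delays

The integer $d$ can jump under arbitrarily small changes of the delays. Estimate (12) is not affected by such jumps.

**Theorem 5.** *Let $0<\underline r\le\bar r_1<\dots<\bar r_N$. Let $\mathcal A$ be a set of tuples $(A_1,\dots,A_N)$ which all satisfy* (L) *for the delays $\bar r_k$, with the same $\mu$ and the same $P_k$. There is a constant $C$, depending only on $n$, $N$ and $\bar r_N/\underline r$, such that*

$$\|x(t,\varphi)\|\le C\,\kappa_P\,(1+t/\underline r)^{(n-1)/2}\,\mathrm e^{-\mu t}\|\varphi\|_c,\qquad t\ge0,$$

*for every constant tuple in $\mathcal A$ and all constant delays with $\underline r\le r_1<\dots<r_N$ and $r_k\le\bar r_k$.*

*Proof.* Condition (L) implies $P_k\ge P_{k+1}$. Decreasing the delays therefore increases $M_\mu$ and preserves (L). Apply (12) with $H=\bar r_N/\underline r$. $\square$

The test of [1, Theorem 8] for norm-bounded uncertainties ensures that $M_\mu\ge0$ for all the perturbed matrices. It therefore provides such a set $\mathcal A$.

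## Appendix. Proof of Lemma 3

We write the resolvent as an adjugate divided by a determinant, and represent the inverse of the determinant by the standard Gaussian integral over $\mathbb C^n$. Lemma A.1 controls the radial integration, and Lemma A.2 the angular one.

Throughout, $m=n-1$, and constants depend only on $n$, $L$ and $H$. Empty products and empty determinants equal $1$. For a scalar power series $\Psi=\sum\Psi_\alpha z^\alpha$ and an interval $J$, put

$$[\Psi]_J=\sum_{h\cdot\alpha\in J}|\Psi_\alpha| .$$

This seminorm is unchanged when each variable $z_j$ is multiplied by a constant of modulus one.

### A.1. Radial estimate

**Lemma A.1.** *Let $\lambda_1,\dots,\lambda_L>0$, with $\delta=1-\sum\lambda_j\ge0$. Let $T\subset\{1,\dots,L\}$ have at most $m$ elements, let $t\ge2nH$, and let $J'=[t-nH,t]$. Then*

$$\int_0^\infty s^m\Big[\prod_{j\in T}(1-z_j)\;\mathrm e^{-s+s\sum_j\lambda_jz_j}\Big]_{J'}\mathrm ds\le C\,t^m\,\mathrm e^{-t\delta/(8H)}\prod_{j\in T}(t\lambda_j)^{-1/2}+C .$$

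*Proof.* Set $s_1=t/(4H)$ and $s_2=4t$.

If $h\cdot\alpha\in J'$, then $t/(2H)\le|\alpha|\le t$. The coefficients of total degree $l$ in the exponential are positive, and their sum is at most $\mathrm e^{-s}s^l/l!$. So the bracket is at most

$$2^m\,\mathbb P\big(t/(2H)-m\le\Pi\le t\big),$$

where $\Pi$ is a Poisson variable with mean $s$. We have $\mathbb E\,2^{\Pi}=\mathrm e^s$ and $\mathbb E\,2^{-\Pi}=\mathrm e^{-s/2}$. By Markov's inequality, the probability is at most $2^m(\mathrm e/4)^{t/(4H)}$ for $s\le s_1$, and at most $\mathrm e^{-s/4}$ for $s\ge s_2$. These two ranges contribute at most $C$ to the integral.

Now let $\pi_1,\dots,\pi_L$ be independent Poisson processes with rates $\lambda_j$, and let $\boldsymbol\pi=(\pi_j)_j$. The coefficient of $z^\alpha$ in the series inside the bracket is

$$\mathrm e^{-s\delta}\;\mathbb P(\boldsymbol\pi(s)=\alpha)\prod_{j\in T}\Big(1-\frac{\alpha_j}{s\lambda_j}\Big).$$

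Hence the integral over $[s_1,s_2]$ is at most $s_2^m\,\mathrm e^{-s_1\delta/2}\;\mathbb E\big(\Theta\prod_{j\in T}\Xi_j\big)$, where

$$\Theta=\int_0^\infty \mathrm e^{-s\delta/2}\,\mathbf 1_{\{h\cdot\boldsymbol\pi(s)\in J'\}}\,\mathrm ds,\qquad\Xi_j=\frac{\sup_{s\le s_2}|\pi_j(s)-s\lambda_j|}{s_1\lambda_j}.$$

The variables $\Xi_j$ are independent. Doob's $L_2$ maximal inequality gives

$$\mathbb E\,\Xi_j^2\le\frac{4s_2}{s_1^2\lambda_j}=\frac{256H^2}{t\lambda_j}.$$

If $\delta\ge\frac12$, then $\Theta\le4$. Suppose that $\delta<\frac12$. The process $h\cdot\boldsymbol\pi(s)$ increases by jumps of size at least $1$, so it takes at most $nH+1$ values in $J'$. Its holding times are independent of the sequence of values and are exponential with rate $1-\delta>\frac12$. Each of them has $L_2$ norm at most $2\sqrt2$. Conditioning on the sequence of values and using Minkowski's inequality, we obtain in both cases

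$$(\mathbb E\,\Theta^2)^{1/2}\le4(nH+1).$$

The Cauchy–Schwarz inequality, applied to $\Theta$ and $\prod_{j\in T}\Xi_j$, completes the proof. $\square$

### A.2. Angular estimate

For a function $f$ of $g\in\mathbb C^n$, let $\partial f$ be the row vector with entries

$$\frac12\Big(\frac{\partial f}{\partial\operatorname{Re}g_k}-\mathrm i\,\frac{\partial f}{\partial\operatorname{Im}g_k}\Big),\qquad k=1,\dots,n.$$

The norm of a wedge product of row vectors is the Euclidean norm of the family of maximal minors of the matrix with these rows. It is invariant under unitary changes of coordinates. Lebesgue measure on $\mathbb C^n$ is written $\mathrm dg$.

**Lemma A.2.** *Let $p+q\le n$. Let $c_1,\dots,c_p$, $a_1,\dots,a_q$ and $b_1,\dots,b_q$ be nonzero complex linear forms on $\mathbb C^n$, and put $f_j=|a_j|-|b_j|$. For $\sigma>0$, define almost everywhere*

$$\Phi=\mathrm e^{-\sigma\sum_jf_j^2}\;\Big\|\frac{\partial c_1}{c_1}\wedge\dots\wedge\frac{\partial c_p}{c_p}\wedge\partial f_1\wedge\dots\wedge\partial f_q\Big\| .$$

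*The integral of $\Phi$ over the unit sphere is at most $C\sigma^{-q/2}$, where $C$ depends only on $n$.*

*Proof.* By homogeneity, $\Phi(\varrho g)\ge\Phi(g)$ for $0<\varrho\le1$. The integral over the sphere is therefore at most $2n$ times the integral over the unit ball. We estimate the latter.

If the $c_j$ are linearly dependent, then $\Phi=0$. Otherwise, after a unitary change of coordinates, $c_j$ is a nonzero multiple of $g_j+l_j(g_1,\dots,g_{j-1})$, with $l_j$ linear. The norm of the wedge product then equals

$$\prod_{j\le p}|g_j+l_j|^{-1}\;\|\partial''f_1\wedge\dots\wedge\partial''f_q\|, \tag{18}$$

where $\partial''$ involves only $g''=(g_{p+1},\dots,g_n)$. By multilinearity, the last norm is at most $\sum_\xi|\det(\partial f/\partial\xi)|$. Here $f=(f_1,\dots,f_q)$, and $\xi$ ranges over the choices of $q$ real coordinates of $g''$.

Suppose that $q\ge1$. Fix such a choice of $\xi$, and freeze all the other real coordinates of $g$. Let $\Omega\subset\mathbb R^q$ be the open set where no $a_j$ or $b_j$ vanishes and $\det(\partial f/\partial\xi)\ne0$. We claim that $f$ takes each value $\zeta\in\mathbb R^q$ at most $4^q$ times on $\Omega$.

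Indeed, a preimage $\xi$ of $\zeta$, together with $w_j=|b_j(\xi)|$, solves the system

$$|b_j(\xi)|^2-w_j^2=0,\qquad|a_j(\xi)|^2-(w_j+\zeta_j)^2=0,\qquad j=1,\dots,q.$$

These are $2q$ real quadratic equations in the $2q$ unknowns $(\xi,w)$. At this solution, their differentials are

$$2|b_j|\,(\mathrm d|b_j|-\mathrm dw_j),\qquad 2|a_j|\,(\mathrm d|a_j|-\mathrm dw_j).$$

They are linearly independent because the $\mathrm df_j$ are. By Bézout's inequality, the number of nondegenerate solutions of a square polynomial system is at most the product of the degrees [15, §11.5]. This proves the claim.

The area formula [16, §3.3] now gives

$$\int_\Omega \mathrm e^{-\sigma\|f\|^2}\Big|\det\frac{\partial f}{\partial\xi}\Big|\,\mathrm d\xi\le4^q\int_{\mathbb R^q}\mathrm e^{-\sigma\|\zeta\|^2}\mathrm d\zeta=4^q(\pi/\sigma)^{q/2}.$$

This bound is uniform in the frozen coordinates. If $q=0$, this step is not needed.

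Next, integrate the remaining real coordinates of $g''$ over $[-1,1]$. Finally, integrate the product in (18) over the unit disc in $g_p$, then in $g_{p-1}$, and so on. Each of these integrations contributes at most

$$\sup_{l\in\mathbb C}\int_{|\gamma|\le1}\frac{\mathrm d\gamma}{|\gamma+l|}\le3\pi. \qquad\square$$

### A.3. End of the proof

**Step 1: reduction to a minor.** As in (9), $\|R_\alpha\|\le1$, so we may assume $t\ge2nH$. The sum to be estimated is finite and depends continuously on $(V,W)$. We may therefore also assume that no row $V_j$ of $V$ and no row $W_j$ of $W$ is zero. Such pairs are dense: apply small plane rotations to the rows of $V$, and shrink and perturb $W$.

Put $J=[t-H,t]$ and $J'=[t-nH,t]$. Since $V^TV=I$,

$$I-V^TD_zW=V^T(V-D_zW).$$

By the Cauchy–Binet formula, each entry of the adjugate of this matrix is a linear combination of $\binom Lm$ minors of order $m$ of $V-D_zW$. The coefficients are, up to sign, minors of $V$, so they have modulus at most $1$. Fix one such minor $\Delta(z)$, and let $S$ be its set of rows. It suffices to prove that

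$$\mathcal I:=\Big[\frac{\Delta(z)}{\det(I-V^TD_zW)}\Big]_J\le C\,t^{m/2}. \tag{19}$$

**Step 2: Gaussian representation.** Let $a_j(g)=V_jg$, $b_j(g)=W_jg$ and $f_j=|a_j|-|b_j|$. When $\max|z_j|<1$, the matrix $I-V^TD_zW$ has a positive definite Hermitian part, so

$$\frac1{\det(I-V^TD_zW)}=\pi^{-n}\int_{\mathbb C^n}\exp\Big(-\|g\|^2+\sum_jz_j\,\overline{a_j(g)}\,b_j(g)\Big)\,\mathrm dg .$$

Taylor coefficients may be taken under the integral, by Cauchy's formula on $|z_j|=\frac12$ and Fubini's theorem. Write $g=\sqrt s\,u$ with $\|u\|=1$, so that $\mathrm dg=\frac12s^m\,\mathrm ds\,\mathrm du$. Then

$$\mathcal I\le C\int_{\|u\|=1}\int_0^\infty s^m\Big[\Delta(z)\,\mathrm e^{-s+s\sum_jz_j\overline{a_j(u)}\,b_j(u)}\Big]_J\,\mathrm ds\,\mathrm du. \tag{20}$$

**Step 3: alignment of the phases.** Fix $u$ outside the null set where some $a_jb_j$ vanishes. In this step, all functions of $g$ and their derivatives are evaluated at $u$. Put $\lambda_j=|a_jb_j|$. Since $\sum|a_j|^2=1$ and $\sum|b_j|^2\le1$,

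$$\delta:=1-\sum_j\lambda_j\ \ge\ \frac12\sum_jf_j^2 . \tag{21}$$

In the bracket in (20), replace $z_j$ by $z_j\,a_j\overline{b_j}/\lambda_j$. This does not change the value of the bracket. The exponential becomes $\mathrm e^{-s+s\sum\lambda_jz_j}$. We have

$$\partial|a_j|=\frac{\overline{a_j}}{2|a_j|}V_j,\qquad\partial|b_j|=\frac{\overline{b_j}}{2|b_j|}W_j.$$

Hence row $j$ of $V-D_zW$ becomes $2a_j/|a_j|$ times

$$\partial|a_j|-z_j\,\partial|b_j|\;=\;\partial f_j+(1-z_j)\,\partial|b_j|\;=\;z_j\,\partial f_j+(1-z_j)\,\partial|a_j| . \tag{22}$$

Let $c_j$ be whichever of the forms $a_j,b_j$ has the smaller modulus at $u$, with an arbitrary choice in case of equality. For each $j\in S$, use the decomposition in (22) that contains $(1-z_j)\,\partial|c_j|$.

By multilinearity in the rows, $\Delta$ becomes, up to a constant factor of modulus $2^m$,

$$\sum_{T\subset S}\Delta_T\;z^{\gamma_T}\prod_{j\in T}(1-z_j).$$

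Here $z^{\gamma_T}$ is a monomial of degree at most $m$. The number $\Delta_T$ is a maximal minor of the matrix with rows $\partial|c_j|$ for $j\in T$ and $\partial f_j$ for $j\in S\setminus T$. These rows have norm at most $1$, so $|\Delta_T|\le1$. Moreover, $\lambda_j^{-1/2}\le|c_j|^{-1}$ and $\partial|c_j|/|c_j|=\partial c_j/(2c_j)$. Therefore

$$|\Delta_T|\prod_{j\in T}\lambda_j^{-1/2}\le\Big\|\bigwedge_{j\in T}\frac{\partial c_j}{c_j}\wedge\bigwedge_{j\in S\setminus T}\partial f_j\Big\| . \tag{23}$$

**Step 4: integration.** Since $0\le h\cdot\gamma_T\le mH$, we have $[z^{\gamma_T}\Psi]_J\le[\Psi]_{J'}$ for every series $\Psi$. Apply Lemma A.1 to the integral over $s$, and then use (21) and (23). The choice of the forms $c_j$ depends on $u$, so we bound the result by the sum over all possible choices:

$$\mathcal I\le C+C\sum_{T\subset S}\ \sum_{\substack{c_j\in\{a_j,b_j\}\\ j\in T}}t^{\,m-|T|/2}\int_{\|u\|=1}\mathrm e^{-\frac t{16H}\sum_{j\in S\setminus T}f_j^2}\;\Big\|\bigwedge_{j\in T}\frac{\partial c_j}{c_j}\wedge\bigwedge_{j\in S\setminus T}\partial f_j\Big\|\,\mathrm du .$$

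By Lemma A.2, with $p=|T|$, $q=m-|T|$ and $\sigma=t/(16H)$, each integral is at most $Ct^{-(m-|T|)/2}$. Every term is therefore at most $Ct^{m/2}$. This proves (19), and with it Lemma 3. $\square$

## References

[1] S. Damak, M. Di Loreto, W. Lombardi, V. Andrieu, Stability analysis for a class of linear systems governed by difference equations, arXiv:1312.7210 (2013).

[2] C. E. Avellar, J. K. Hale, On the zeros of exponential polynomials, *J. Math. Anal. Appl.* 73 (1980) 434–452.

[3] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[4] L. A. V. Carvalho, On quadratic Liapunov functionals for linear difference equations, *Linear Algebra Appl.* 240 (1996) 41–64.

[5] D. Melchor-Aguilar, Exponential stability of linear continuous time difference systems with multiple delays, *Systems Control Lett.* 62 (2013) 811–818.

[6] S. Damak, M. Di Loreto, S. Mondié, Stability of linear continuous-time difference equations with distributed delay: constructive exponential estimates, *Int. J. Robust Nonlinear Control* 25 (2015).

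[7] D. Henrion, T. Vyhlídal, Positive trigonometric polynomials for strong stability of difference equations, arXiv:1011.1331.

[8] B. Zhou, On strong stability and robust strong stability of linear difference equations with two delays, arXiv:1808.08540.

[9] Y. Chitour, G. Mazanti, M. Sigalotti, Stability of non-autonomous difference equations with applications to transport and wave propagation on networks, *Netw. Heterog. Media* 11 (2016); arXiv:1504.01116.

[10] L. Baratchart, S. Fueyo, G. Lebeau, J.-B. Pomet, Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations, *SIAM J. Math. Anal.* 53 (2021); arXiv:1911.13003.

[11] V. Thomée, Stability of difference schemes in the maximum-norm, *J. Differential Equations* 1 (1965) 273–292.

[12] P. Brenner, V. Thomée, L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434, Springer, 1975.

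[13] T. Bellotti, A Lax convergence theorem and $\ell^p$ stability for linear explicit vectorial schemes, arXiv:2612.26976 (2026).

[14] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[15] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[16] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
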